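# The Optimal Distribution-Dependent Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shell decompositions, localized PAC-Bayes bounds and the Distribution-Dependent Weighted Union Bound measure the difficulty of a classification problem through its *risk profile*: how many hypotheses have each value of the true risk. We determine the best risk that can be guaranteed from this information. For every finite profile $\nu$ we give an explicit curve $\rho_n(\nu)$ and show, whenever it is at most $1/2$, that no selection rule can guarantee a smaller risk from $n$ examples, even if it is told the exact list of true risks. A single algorithm, which is told nothing, attains this curve for all profiles at once. The two bounds match up to a factor $1\pm\eta$ in the sample size and a constant multiple of the confidence width of one fixed hypothesis. No logarithm of the sample size or of the number of hypotheses is lost, and the upper bound also holds for infinite spaces. Empirical risk minimization and Gibbs posteriors, at every temperature, can need an arbitrarily large multiple of the optimal sample size. Finally, when all risks are at most $1/2$ and the best is $r^*$, leaving the hypothesis space saves at most a factor $2(1-r^*)$ in the sample size. Majority votes of three hypotheses suffice to attain this factor when $nr^*$ is large compared with the logarithm of the number of hypotheses.

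**Keywords:** union bound; distribution-dependent weights; shell decomposition; learning curves; minimax lower bounds; statistical learning theory

## 1. Introduction

The Union Bound (UB) charges the same price for every hypothesis that a learner might select [1]. Many refinements lower the price of hypotheses with large true risk. They include the learning curves of Haussler et al. [2], the Computable Shell Decomposition Bounds (CSDB) [3], localized PAC-Bayes bounds [4], and the Distribution-Dependent Weighted UB (DDWUB) of Oneto and Ridella [5]. In the DDWUB, the weights may be arbitrary functions of all the true risks. This raises the question of where such improvements must stop. *What is the smallest risk that can be guaranteed in terms of the true risks alone, and can it be reached without knowing them?*

We work with $n$ independent examples from a distribution $\mu$ on $\mathcal X\times\{-1,+1\}$. A classifier $h$ has true risk $R(h)=\mathbb P\{h(X)\ne Y\}$ and empirical error $\hat R(h)$. The hypothesis space $\mathcal H$ carries a probability measure $\pi$, and $(h,x)\mapsto h(x)$ is measurable. When we speak of a space of $m$ hypotheses, $\pi$ is uniform. A *selection rule* is a possibly randomized learner whose output lies in $\mathcal H$.

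The *risk profile* $\nu$ is the law of $R(h)$ for $h\sim\pi$. For a finite space it is the list of true risks without the names of the hypotheses, and $r^*$ denotes its smallest entry. Let
$$\mathtt{kl}(r\|u)=r\ln\frac ru+(1-r)\ln\frac{1-r}{1-u}.$$

**Definition 1.** *For real $N>0$, a pair $0\le r\le t\le1$ is feasible if*
$$\int_{(t,1]}e^{-N\mathtt{kl}(r\|u)}\,\nu(du)<\nu([0,r]).\tag{1}$$
*The learning curve of the profile is $\rho_N(\nu)=\inf\{t:(r,t)\text{ is feasible for some }r\}$.*

The left side of (1) is a weighted union bound over the hypotheses which are worse than $t$ and look as good as $r$. The right side is the mass of those which really are as good as $r$. The curve is nonincreasing in $N$. It is at most $1/2$ whenever $\nu([0,1/2])\ge1/2$.

Throughout, $\eta\in(0,1/2]$ and $\delta\in(0,1)$. The letter $C$ denotes constants which depend **only on $\eta$ and $\delta$**.

**Theorem 1** (Achievability)**.** *There is a selection rule, which does not depend on $\nu$, with the following property. For every $(\mathcal H,\pi)$, $\mu$ and $n$ such that $\rho_{(1-\eta)n}(\nu)\le1/2$, its output $\hat h$ satisfies*
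$$\mathbb P\left\{\sqrt{R(\hat h)}\le\sqrt{\rho_{(1-\eta)n}(\nu)}+\frac C{\sqrt n}\right\}\ge1-\delta .$$

**Theorem 2** (Optimality)**.** *Let $\mathcal H$ consist of the $m$ coordinate functions on $\{-1,+1\}^m$. Let $\nu$ be any list of $m$ numbers in $[0,1]$ with $\rho_{(1+\eta)n}(\nu)\le1/2$. For every selection rule, even one that knows $\nu$, there is a distribution $\mu$ with profile exactly $\nu$ such that*
$$\mathbb P\left\{\sqrt{R(\hat h)}\ge\sqrt{\rho_{(1+\eta)n}(\nu)}-\frac C{\sqrt n}\right\}\ge1-\delta .$$

On the scale of the risk, the remainder is $O(\sqrt{\rho/n}+1/n)$. This is the order of a confidence interval for one hypothesis fixed in advance, so both slow and fast rates are covered.

The closest earlier results are of two kinds. The bounds of [2,3,5], and the more recent corrections of Zrnic and Fithian [6], control the risk of an empirical minimizer. We show that this risk itself can be far from optimal. Oracle inequalities expressed through the profile are known for Gibbs posteriors [4] and, under the squared loss, for $Q$-aggregation [7]. To our knowledge, no earlier guarantee has been matched by a lower bound for each individual profile.

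Several ingredients have precedents:

- Ng [8] proposed to return a hypothesis at a validated percentile of the empirical errors instead of the minimizer.
- The benefit of a large mass of good hypotheses appears in [3,9] and in the prior mass ratios of Bayesian nonparametrics [10].
- Our scan over target risks is in the spirit of Lepski's method [11].
- Replicated experts give the lower bounds on quantile regret in [12]. Our lower bound combines replication with Blackwell's comparison of experiments [13] and the converse argument of Verdú and Han [14].

The new difficulties are to adapt without a logarithmic loss, and to hide all good hypotheses at once while preserving an arbitrary list of risks exactly.

Section 2 explains Definition 1 when the profile is known, and Section 3 removes this knowledge. Section 4 computes the curve in closed form. Section 5 treats the empirical minimizer and the Gibbs posterior, Section 6 treats arbitrary learners, and Section 7 concludes. Known results, proofs and technicalities are collected in Appendices A, B and C.

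## 2. Optimal Learning Curve: Simplified Setting

A learner that knows $\nu$ can aim at a level $r$ and draw at random among the hypotheses whose empirical error is compatible with it.

**Lemma 1.** *Suppose that $\nu([0,r])>0$, let $\sqrt x=\sqrt r+\sqrt{\ln(4/\delta)/n}$, and let $x\le t\le1$. Draw $\hat h$ from $\pi$ conditioned on $\{\hat R\le x\}$, or arbitrarily if this set has no mass. Then*
$$\mathbb P\{R(\hat h)>t\}\le\frac\delta2+\frac2{\nu([0,r])}\int_{(t,1]}e^{-n\mathtt{kl}(x\|u)}\,\nu(du).$$

This and all later statements are proved in Appendix B.

Raising $r$ increases the mass of good hypotheses, but it also lets more bad ones pass. Definition 1 balances the two effects. Bounding the integrand in (1) by its largest value gives
$$\sqrt{\rho_N(\nu)}\le\sqrt r+\sqrt{\frac1N\ln\frac1{\nu([0,r])}}\qquad\text{whenever }\nu([0,r])>0.\tag{2}$$
For $r=r^*$ this recovers the rate of the UB.

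**Example 1.** Suppose that $m_1$ hypotheses have risk $u_1$ and $m_2$ have risk $u_2>u_1$. Then $\rho_N=u_1$ if $N\mathtt{kl}(u_1\|u_2)>\ln(m_2/m_1)$, and $\rho_N=u_2$ otherwise. A union bound for the empirical minimizer has $\ln m_2$ in place of $\ln(m_2/m_1)$.

## 3. Optimal Learning Curve: General Setting

When $\nu$ is unknown, both the level $r$ and the target $t$ must be found from the data. Plain validation over a grid would cost the logarithm of the size of the grid. Two devices avoid this cost.

- For a target $t$, hypotheses are weighted by their evidence against having risk $t$. At the relevant levels, a draw is then likely to be either good or very bad. Very bad draws are easy to reject.
- Targets are tried in increasing order. Accepting a bad hypothesis too early requires a deviation which grows with the distance from the right target, so these error probabilities are summable.

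**Algorithm 1:** Selection without knowledge of the profile.

**Input:** $N>0$, $\epsilon\in(0,1)$ and an integer $b\ge1$; scores $S(h)\ge0$ computed from a training sample; empirical errors $\hat R'$ and $\hat R''$ on two further independent samples, each of size $\lceil\epsilon N\rceil$.

1. Set $x_j=j^2/N$, $\kappa=(1+2\epsilon)N$ and $K=\lfloor\sqrt{2N/3}\rfloor$.
2. For $1\le k\le K$ and $0\le j\le k$, draw $h_{jk}$ from the probability measure proportional to
$$e^{\kappa\,\mathtt{kl}(S(h)\|x_k)}\,\mathbb 1\{S(h)\le x_j\}\,\pi(dh).$$
Skip the pair if this measure is zero.
3. For each $k$, let $g_k=h_{jk}$, where $j$ is the largest index with $\hat R'(h_{jk})\le x_{k+b}$, if there is one.
4. Return $g_k$ for the smallest $k$ with $\hat R''(g_k)\le x_{k+b}$. If there is none, return any hypothesis.

Theorem 1 uses $S=\hat R$. For a finite space the algorithm then takes $O(mn)$ operations, as empirical risk minimization does. We analyze general scores because Section 6 needs them.

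**Lemma 2.** *Let $b$ satisfy $2e^{-\epsilon b^2}+\sum_{i\ge b}e^{-\epsilon i^2}\le\delta/4$. There is $C_0=C_0(\epsilon,\delta,b)$ with the following property. Let $T\le2/3$, and let $\Omega$ be an event determined by the training sample, with $\mathbb P(\Omega)\ge1-\delta/4$. Suppose that, for every $h$,*

*(a) $\mathbb P(\Omega\cap\{S(h)\le y\})\le e^{-(1+3\epsilon)N\mathtt{kl}(y\|R(h))}$ for $0\le y\le\min[T,R(h)]$;*

*(b) $\mathbb P\{\sqrt{S(h)}>\sqrt{R(h)}+b/\sqrt N\}\le\delta/8$.*

*If $\sqrt{\rho_N(\nu)}+C_0/\sqrt N\le\sqrt T$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$\sqrt{R(\hat h)}\le\sqrt{\rho_N(\nu)}+C_0/\sqrt N.$$

The optimal risk can also be certified from the data.

**Corollary 1.** *There is a selection rule which also outputs a number $\hat B$ such that $\mathbb P\{R(\hat h)\le\hat B\}\ge1-\delta$ for every $\mu$. Whenever $\rho_{(1-\eta)n}(\nu)\le1/2$, it satisfies*
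$$\mathbb P\left\{\sqrt{\hat B}\le\sqrt{\rho_{(1-\eta)n}(\nu)}+C/\sqrt n\right\}\ge1-\delta .$$

### 3.1. Observation

For a finite profile, let $\mathcal M_n(\nu)$ be the infimum of the risks that a selection rule knowing $\nu$ can guarantee, with confidence $1-\delta>1/2$, on all problems with this profile. If $\rho_{(1-\eta)n}(\nu)\le1/2$, Theorems 1 and 2 give
$$\sqrt{\rho_{(1+\eta)n}(\nu)}-\frac C{\sqrt n}\;\le\;\sqrt{\mathcal M_n(\nu)}\;\le\;\sqrt{\rho_{(1-\eta)n}(\nu)}+\frac C{\sqrt n}.$$
Up to the remainder, knowing the profile is therefore worth an arbitrarily small fraction of the sample. Any substantially better guarantee must use more information, such as the correlations between hypotheses.

## 4. Closed Form Results

In the scaling used in statistical mechanics [2], the remainders disappear.

**Corollary 2.** *Fix $0\le u_1<\dots<u_p\le1/2$ and $s_1,\dots,s_p\ge0$. Suppose that $\lceil e^{ds_i}\rceil$ hypotheses have risk $u_i$, and let $n=\lceil\alpha d\rceil$. For all but finitely many $\alpha>0$, and all sufficiently large $d$,*
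$$\mathcal M_n(\nu)=\min_i\ \max\{u_j:\ j\ge i,\ s_j-s_i\ge\alpha\,\mathtt{kl}(u_i\|u_j)\}.\tag{3}$$

When $u_1=s_1=0$, the term $i=1$ is the rightmost-crossing bound of [2]. Formula (3) shows that the optimal learner may aim at another shell.

**Example 2.** Take risks $(0,\,0.1,\,0.5)$ and entropies $(0,\,0.7,\,1)$. The bound of [2] stays at $0.5$ until $\alpha=1/\ln2\approx1.44$. The optimal curve drops to $0.1$ at $\alpha=0.3/\mathtt{kl}(0.1\|0.5)\approx0.82$. Both reach zero at $\alpha\approx6.64$. Between the first two values, the optimum is attained by tolerating a training error near $0.1$, although a perfect hypothesis exists.

## 5. What About the Empirical Minimizer and the Gibbs Posterior?

One might hope to reach $\rho_n$ through a sharper analysis of the usual algorithms. The next result excludes this. A Gibbs posterior is a probability measure proportional to $e^{-\gamma\hat R(h)}\pi(dh)$, with $\gamma\ge0$.

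**Theorem 3.** *Fix an integer $A\ge1$ and let $\Delta=1/(500A)$. There is a sequence of finite problems, indexed by $n$, with $\rho_{n/2}(\nu)=r^*=1/4$, for which the following hold.*

*(i) For large $n$, the rule of Theorem 1 with $n$ examples returns a hypothesis of risk $1/4$ with probability at least $1-\delta$.*

*(ii) With $An$ examples, and with probability tending to one, every empirical minimizer has risk at least $1/4+\Delta$. On the same event, every Gibbs posterior puts mass $1-o(1)$ on such risks, uniformly in $\gamma$.*

Since $A$ is arbitrary, both methods lose an unbounded factor in the sample size, even if an oracle tunes the temperature. Every valid bound on the risk of the empirical minimizer, including the UB, the CSDB and the DDWUB, inherits this loss relative to Corollary 1.

## 6. Improving on Selection by Voting

We now allow the learner to output any classifier. Disagreement among accurate hypotheses is known to help a majority vote [15]. We use the contrapositive: if no vote of three helps, then the accurate hypotheses lie in a small ball, and their empirical errors can be compared more precisely. Let $\ell_h$ be the indicator that $h$ errs.

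**Lemma 3.** *Let $\mathcal H'$ be a nonempty finite set of hypotheses with risks at most $r_+$. Suppose that every majority vote of three members, repetitions allowed, has risk at least $r_-$. Then some convex combination $q$ of the functions $\ell_h$, $h\in\mathcal H'$, satisfies*
$$\mathbb E(\ell_h-q)^2\le\tfrac32r_+-r_-\qquad\text{for all }h\in\mathcal H'.$$

When $r_\pm\approx r^*$, this replaces the binomial variance $r^*(1-r^*)$ by $r^*/2$.

**Algorithm 2:** Vote or select.

**Input:** $n$ examples, $\epsilon=\eta/56$, and a large integer $b=b(\eta,\delta)$.

1. Compute empirical errors $\hat R_0$ on the first $\lceil\epsilon n\rceil$ examples, and let $\hat r=\min_h\hat R_0(h)$.
2. If some majority vote $f$ of three hypotheses has $\sqrt{\hat R_0(f)}\le(1-\epsilon/2)\sqrt{\hat r}$, return it.
3. Otherwise, run Algorithm 1 on the remaining examples with
$$N=2(1-\hat r)(1-55\epsilon)n,\qquad \sqrt{S(h)}=\sqrt{\hat R(h)}+\frac b{2\sqrt N}.$$
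If this step is undefined, return any hypothesis.

**Theorem 4.** *For every space of $m$ hypotheses and every $\mu$ with $r^*\le1/2$ and $nr^*\ge C\ln(2m)$, the output $\hat f$ of Algorithm 2 satisfies*
$$\mathbb P\left\{\sqrt{R(\hat f)}\le\sqrt{\rho_{2(1-r^*)(1-\eta)n}(\nu)}+\frac C{\sqrt n}\right\}\ge1-\delta .$$

**Theorem 5.** *Let $\mathcal H$ be as in Theorem 2, and let $\nu$ be any list of $m$ numbers in $[0,1/2]$. For every $n$ and every learner, which may know $\nu$ and output any classifier $\hat f$, there is a distribution with profile exactly $\nu$ such that*
$$\mathbb P\left\{\sqrt{R(\hat f)}\ge\sqrt{\rho_{2(1-r^*)(1+\eta)n}(\nu)}-\frac C{\sqrt n}\right\}\ge1-\delta .$$

For the least favorable profile, with fixed $r^*\in(0,1/2)$ and $1\ll\ln m\ll n$, the excess risk is asymptotic to $\sqrt{r^*\ln(m)/n}$. This agrees with the small-loss bound of Cesa-Bianchi et al. [16]. Theorems 4 and 5 give the corresponding answer for each profile. Majorities of three are also optimal in realizable learning [17], where the voters are trained on separate samples and the mechanism is different.

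## 7. Conclusions and Discussion

The curve $\rho_n(\nu)$ describes what a selection rule can guarantee from the distribution of the true risks. It can be attained and certified without knowing that distribution. Neither the empirical minimizer nor a Gibbs posterior attains it in general.

The scope of these results has three limits. First, the lower bounds are worst-case over the dependence between hypotheses, so a particular problem may be easier than its profile suggests. Second, they are proved for finite spaces, whereas Theorem 1 holds for any $\pi$. Third, when $nr^*$ is not large compared with $\ln m$, Theorems 1 and 5 determine the optimal sample size of arbitrary learners only up to a factor $2(1-r^*)$. The exact curve in that regime remains open.

## Appendix A. Known Results

**Theorem A1** ([18,19])**.** *Let $\bar Z$ be the mean of $n$ independent Bernoulli variables with parameter $u$. Then $e^{-n\mathtt{kl}(y\|u)}$ bounds $\mathbb P\{\bar Z\le y\}$ for $y\le u$, and bounds $\mathbb P\{\bar Z\ge y\}$ for $y\ge u$. For fixed $0<y<u<1$, the first bound is tight up to a factor $e^{o(n)}$. Moreover,*
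$$(\sqrt y-\sqrt u)^2\le\mathtt{kl}(y\|u)\le\frac{(y-u)^2}{u(1-u)}.$$
*Hence, for $s>0$, each of the events $\sqrt{\bar Z}\ge\sqrt u+s$ and $\sqrt{\bar Z}\le\sqrt u-s$ has probability at most $e^{-ns^2}$.*

**Theorem A2** (Bernstein, see [19])**.** *Let $\bar Z$ be the mean of $n$ independent copies of $Z$, where $\operatorname{Var}Z\le v$ and $|Z-\mathbb EZ|\le2$. For $s\ge0$,*
$$\mathbb P\{\bar Z\le\mathbb EZ-s\}\le e^{-ns^2/(2v+4s/3)}.$$

**Theorem A3** (Pinsker, see [19])**.** *The total variation distance between $P$ and $Q$ is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.*

## Appendix B. Proofs

The elementary properties of $\mathtt{kl}$ used below are stated in Proposition A1 of Appendix C.

**Proof.** (Lemma 1) A hypothesis with $R\le r$ has $\hat R>x$ with probability at most $\delta/4$. By Markov's inequality, $\pi\{\hat R\le x\}\ge\nu([0,r])/2$ with probability at least $1-\delta/2$. On this event, the conditional probability that $R(\hat h)>t$ is at most $2\pi\{R>t,\hat R\le x\}/\nu([0,r])$. Take expectations and apply Theorem A1. □

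**Proof.** (Lemma 2) Choose an integer $G_0\ge96(b+1)/\epsilon$ such that
$$\frac{8(G+1)}\epsilon e^{-\epsilon G^2}+Ge^{-\epsilon(\epsilon G/96)^2}\le\frac\delta4\qquad\text{for all }G\ge G_0,\tag{A1}$$
and put $C_0=G_0+3b+2$. Take a feasible pair $(r,t_0)$ with $\sqrt{t_0}\le\sqrt{\rho_N}+1/\sqrt N$, and write $F=\nu([0,r])>0$. Define
$$j^*=\lceil\sqrt{Nr}\rceil+b,\qquad k^*=\lceil\sqrt{Nt_0}\rceil+b+G_0,\qquad G=k^*-j^*\ge G_0,$$
$$x=x_{j^*},\qquad t=x_{k^*},\qquad\sqrt{t'}=\sqrt t+\frac{\epsilon G}{48\sqrt N}.$$

The pair $(r,t)$ is feasible, and
$$\sqrt{x_{k^*+2b}}\le\sqrt{\rho_N}+C_0/\sqrt N\le\sqrt T.$$
Thus $k^*\le K$ and $t'\le(49/48)^2t\le3/4$. Since $\sqrt x-\sqrt r\le(b+1)/\sqrt N$, Proposition A1(ii) applies with $y=r$. Together with $N\mathtt{kl}(x\|t)\ge G^2$, it gives
$$\begin{aligned}\kappa\,\mathtt{kl}(x\|t)&\ge N\mathtt{kl}(r\|t')+\epsilon G^2,\\ \kappa\,\mathtt{kl}(x\|u)&\ge N\mathtt{kl}(r\|u)+\epsilon G^2\qquad(u\ge t).\end{aligned}\tag{A2}$$

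*Step 1: the normalizing constants.* By (b) and Markov's inequality, the event $\Omega'=\{\pi\{S\le x\}\ge F/2\}$ has probability at least $1-\delta/4$. On $\Omega'$, for every $j^*\le j\le k^*$, the measure defining $h_{jk^*}$ has total mass at least $\frac F2e^{\kappa\mathtt{kl}(x\|t)}$.

*Step 2: the weight of a bad hypothesis.* Let $R(h)=u>t$ and $x'\le t$. We claim that
$$\mathbb E\left[\mathbb 1_\Omega\,e^{\kappa\mathtt{kl}(S(h)\|t)}\,\mathbb 1\{S(h)\le x'\}\right]\le\frac4\epsilon\,e^{\kappa[\mathtt{kl}(x'\|t)-\mathtt{kl}(x'\|u)]}.\tag{A3}$$
For $u=1$ both sides vanish. Otherwise, let $V=\mathtt{kl}(S(h)\|u)$ on $\Omega\cap\{S(h)\le x'\}$, and $V=0$ elsewhere. By (a), $\mathbb P\{V\ge v\}\le e^{-(1+3\epsilon)Nv}$ for $v>0$. Hence $\mathbb Ee^{\kappa V}\le(1+3\epsilon)/\epsilon\le4/\epsilon$. On the same event, Proposition A1(i) gives
$$\mathtt{kl}(S(h)\|t)\le V+\mathtt{kl}(x'\|t)-\mathtt{kl}(x'\|u),$$
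which proves (A3).

*Step 3: the draws are good or very bad.* Combine Step 1, (A3) with $x'=x$, (A2) and feasibility. This gives
$$\mathbb P(\Omega\cap\Omega'\cap\{R(h_{j^*k^*})>t\})\le\frac8{\epsilon F}\int_{(t,1]}e^{-\kappa\mathtt{kl}(x\|u)}\nu(du)\le\frac8\epsilon e^{-\epsilon G^2}.$$
Feasibility also gives $\nu((t,t'])\le Fe^{N\mathtt{kl}(r\|t')}$, and the right side of (A3) never exceeds $4/\epsilon$. Hence, for $j^*<j\le k^*$,
$$\mathbb P(\Omega\cap\Omega'\cap\{t<R(h_{jk^*})\le t'\})\le\frac8\epsilon e^{N\mathtt{kl}(r\|t')-\kappa\mathtt{kl}(x\|t)}\le\frac8\epsilon e^{-\epsilon G^2}.$$

*Step 4: validation.* The draws are independent of the first validation sample. At $k=k^*$, a draw of risk above $t'$ passes the first test with probability at most $e^{-\epsilon(\epsilon G/96)^2}$. A draw of risk at most $t$ fails it with probability at most $e^{-\epsilon b^2}$. Apply the first bound to the $G$ indices $j>j^*$, and the second to $j^*$. Outside the failure events listed so far, $g_{k^*}$ exists and has risk at most $t$.

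All the $g_k$ are independent of the second validation sample. If $R(g_{k^*})\le t$, then $g_{k^*}$ fails the second test with probability at most $e^{-\epsilon b^2}$. For $k\le k^*$, a candidate $g_k$ of risk above $x_{k^*+2b}$ passes it with probability at most $e^{-\epsilon(k^*-k+b)^2}$.

By (A1) and the choice of $b$, all failure probabilities, including those of $\Omega$ and $\Omega'$, sum to at most $\delta$. Outside these events the output has risk at most $x_{k^*+2b}$. □

**Proof.** (Theorem 1) Put $N=(1-\eta)n$ and $\epsilon=\eta/6$, and choose $b$ as in Lemma 2. By enlarging $C$, we may assume that $n$ exceeds any given function of $\eta$ and $\delta$. After removing the two validation samples, at least $(1+3\epsilon)N$ examples remain. Let $S$ be the empirical error on them. Theorem A1 gives (a) with $\Omega$ the sure event. It also gives (b), since $e^{-b^2}\le\delta/8$. Apply Lemma 2 with $T=2/3$. □

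**Proof.** (Corollary 1) For bounded $n$ take $\hat B=1$. Otherwise, reserve $n'=\lfloor\eta n/2\rfloor$ examples and apply Theorem 1 to the rest, with $\eta/2$ and $\delta/2$. Let $e$ be the error of $\hat h$ on the reserved examples, and put $\sqrt{\hat B}=\sqrt e+\sqrt{\ln(2/\delta)/n'}$. The two tails in Theorem A1 give the two claims. □

**Proof.** (Theorems 2 and 5) One construction serves both theorems:

- For Theorem 2, put $\lambda=1$ and $a(u)=1$.
- For Theorem 5, put $\lambda=2(1-r^*)$ and $a(u)=2u$.

For entries $y\le u$ of the list with $u>0$, we have in both cases
$$D(y\|u):=a(u)\,\mathtt{kl}\left(\frac y{a(u)}\,\Big\|\,\frac u{a(u)}\right)\le\lambda\,\mathtt{kl}(y\|u).\tag{A4}$$
In the second case this follows from Proposition A1(iv).

Let $N=(1+\eta)\lambda n\in[n,3n]$ and $\rho=\rho_N(\nu)\le1/2$. Let $G_0$ be a sufficiently large integer, depending only on $\eta$ and $\delta$. We may assume that $\sqrt\rho\ge(G_0+2)/\sqrt N$, since the claims are trivial otherwise. Define
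$$\sqrt t=\sqrt\rho-1/\sqrt N,\qquad\sqrt\tau=\sqrt t-G_0/\sqrt N\ge1/\sqrt N .$$

*Step 1: groups and decoys.* Partition the entries $r\le\tau$ into groups indexed by integers $G\ge G_0$. Group $G$ contains the entries with
$$G\le\sqrt N(\sqrt t-\sqrt r)<G+1.$$
Consider a nonempty group, with entries $r_1,\dots,r_k$ and smallest entry $y$. Put $\sqrt s=\sqrt t-G/\sqrt N$ and $z(u)=\sqrt{N\mathtt{kl}(s\|u)}$. Since $t<\rho$, the pair $(s,t)$ is not feasible. Therefore
$$\sum_{\text{entries }u>t}e^{-z(u)^2}\ge k.$$

Every term has $z(u)\ge G$, and entries equal to $1$ contribute nothing. For each integer $L\ge G$, split $[L,L+1)$ into $2^L$ equal intervals. For some $L$, one of these intervals contains $z(u)$ for at least $ke^{L^2}4^{-L}$ entries $u>t$. Otherwise the sum would be less than $k\sum_{L\ge G}2^{-L}\le k$.

Let $u_-$ and $u_+$ be the smallest and largest of these entries. By Proposition A1(iii),
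$$N\mathtt{kl}(s\|u_+)\le(L+1)^2,\qquad N\mathtt{kl}(u_-\|u_+)\le4^{1-L}.\tag{A5}$$

Sort the whole list, and let group $G$ use only entries whose rank is congruent to $2^{G-1}$ modulo $2^G$. Different groups then use disjoint entries. At least $ke^{L^2}8^{-L}-1$ entries in $[u_-,u_+]$ remain available. Choose $Mk$ of them, the *decoys*, where
$$M=\lfloor e^{L^2}9^{-L}\rfloor\ge e^{L^2-3L}.$$
Write the decoys in increasing order, column by column, in an $M\times k$ array $(B_{ij})$. The intervals $[B_{1j},B_{Mj}]$ have disjoint interiors. Proposition A1(i) therefore gives, for every row $i$,
$$\sum_j\mathtt{kl}(B_{ij}\|B_{Mj})\le\mathtt{kl}(u_-\|u_+),\qquad\sum_j(B_{Mj}-B_{ij})\le u_+-u_-.\tag{A6}$$

*Step 2: the distributions.* Give the group $M+1$ blocks of $k$ coordinates, numbered $0,\dots,M$, and a hidden index $J\in\{1,\dots,M\}$. The hidden indices of the groups are independent and uniform. They are drawn once, and they determine $\mu$.

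Put $p_1=y/a(u_+)$ and $p_0=u_+/a(u_+)$. Let $\psi_{ij}$ be the affine map with
$$\psi_{ij}(p_1)=r_j/a(B_{ij}),\qquad\psi_{ij}(p_0)=B_{ij}/a(B_{ij}).$$
Since $p_1\le\psi_{ij}(p_1)\le\psi_{ij}(p_0)\le p_0$, its slope lies in $[0,1]$ and it maps $[0,1]$ into itself.

To generate an example, draw $W$ uniformly from $[0,1]$; it is shared by all groups. For each group, draw independent bits $Z_1,\dots,Z_M$, where $Z_J$ has mean $p_1$ and the others have mean $p_0$. Then draw conditionally independent error bits with the following means:

- for coordinate $j$ of block $i\ge1$, the mean is $\psi_{ij}(Z_i)\,\mathbb 1\{W\le a(B_{ij})\}$;
- for coordinate $j$ of block $0$, it is $\frac{B_{Jj}}{a(B_{Mj})}\mathbb 1\{W\le a(B_{Mj})\}$;
- each entry $u$ which is neither in a group nor a decoy gets its own coordinate, with mean $\frac u{a(u)}\mathbb 1\{W\le a(u)\}$.

Finally, draw an independent uniform label $Y$. Each coordinate of $X$ equals $-Y$ if its error bit is one, and $Y$ otherwise.

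Block $J$ has risks $(r_j)_j$, block $0$ has risks $(B_{Jj})_j$, and every other block $i$ has risks $(B_{ij})_j$. The profile is therefore exactly $\nu$, for all values of the hidden indices.

*Step 3: the hidden index cannot be found.* For each training example, reveal also $W$ and, for each group with $W\le a(u_+)$, its bits $Z_i$. Given these augmented data, the hidden indices are independent. The posterior of $J$ depends only on the values of $W$, on the revealed bits of its group, and on its block $0$. Let $w_1,\dots,w_M$ be this posterior and let $P_G=\max_iw_i$. Then $\mathbb EP_G$ is the best probability of guessing $J$.

Replace $B_{Jj}$ by $B_{Mj}$ in block $0$. By (A4)–(A6) and Theorem A3, this changes the law of the group's data by at most $2^{1-L}$ in total variation.

After the replacement, let $\mathbb Q_i$ be the law of these data when $J=i$. Let $\mathbb Q_0$ be their law when all the $Z_i$ have mean $p_0$, and put $\Lambda_i=\ln(d\mathbb Q_i/d\mathbb Q_0)$. For any guess $\hat J$ and any $\omega$,
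$$\mathbb Q_i\{\hat J=i\}\le\mathbb Q_i\{\Lambda_i>\omega\}+e^\omega\,\mathbb Q_0\{\hat J=i\}.$$
Averaging over $i$ and using symmetry gives
$$\mathbb EP_G\le2^{1-L}+\mathbb Q_1\{\Lambda_1>\omega\}+e^\omega/M.$$
Take $\epsilon=\eta/4$ and $\omega=\frac{1+3\epsilon}{1+4\epsilon}(L+1)^2$. The last term is then at most $e^{-cL^2}$, where $c$ denotes positive constants depending only on $\eta$. It remains to bound the middle term.

For Theorem 2, put $\sqrt{y'}=\max[0,\sqrt y-\epsilon G/(48\sqrt N)]$. Let $\bar Z$ be the sample mean of $Z_1$. Then
$$\Lambda_1=n[\mathtt{kl}(\bar Z\|u_+)-\mathtt{kl}(\bar Z\|y)]$$
is nonincreasing in $\bar Z$. On $\{\bar Z\ge y'\}$, Proposition A1(ii) and (A5) give
$$\Lambda_1\le n\,\mathtt{kl}(y'\|u_+)\le(1+\epsilon)n\,\mathtt{kl}(s\|u_+)\le\omega .$$
By Theorem A1, $\mathbb Q_1\{\bar Z<y'\}\le e^{-cG^2}$. Hence, for large $G_0$,
$$\mathbb EP_G\le2^{2-G}.\tag{A7}$$

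For Theorem 5, inequalities (A4) and (A5) and Proposition A1(ii) give
$$nD(y\|u_+)\le\frac{1+\epsilon}{1+4\epsilon}(L+1)^2.$$
The likelihood ratio of one example is at most $2$, and its divergence is $D(y\|u_+)$. Choose $\theta>0$ with $(1+\theta)2^\theta(1+\epsilon)\le1+2\epsilon$. Proposition A1(v) and Markov's inequality yield
$$\mathbb Q_1\{\Lambda_1>\omega\}\le e^{\theta(1+\theta)2^\theta nD(y\|u_+)-\theta\omega}\le e^{-cL^2}.$$
Hence, for large $G_0$,
$$\mathbb EP_G\le2^{2-L}.\tag{A8}$$

*Step 4: conclusion for Theorem 2.* A coordinate has risk at most $\tau$ only if it lies in the hidden block of some group. By (A7), a selection rule picks such a coordinate with probability at most $\sum_{G\ge G_0}2^{2-G}\le\delta$. This holds on average over the hidden indices, and hence for some fixed value of them.

*Step 5: conclusion for Theorem 5.* Let $\mu_0$ be the law of an example when all the $Z_i$ are fair and every block $0$ uses $B_{Mj}$ in place of $B_{Jj}$. On $\{W\le2\tau\}$, all the indicators in Step 2 equal one. Also, $\psi_{ij}(1-z)=1-\psi_{ij}(z)$, because $\psi_{ij}(1/2)=1/2$.

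On this event, the law of the error bits under $\mu_0$ is thus invariant under flipping all of them, so $X$ is independent of $Y$. Every classifier $f$ therefore has $\mu_0$-risk $R_0(f)\ge\tau$.

Condition on the augmented data and on the learner's randomness, which fixes $\hat f$. Pass from $\mu_0$ to $\mu$ one group at a time, changing first the mean of $Z_J$ and then block $0$. The first change alters the risk by $2(u_+-y)c_J$, where
$$c_i=\mathbb E\left[\mathbb 1\{\hat f(X)\ne Y\}(1-2Z_i)\,\middle|\,W\le2u_+\right]$$
is computed for a fresh example before the change. The numbers $c_i$ do not depend on $J$, and $\sum_ic_i^2\le1$ by Bessel's inequality. Given the other hidden indices, the posterior mean of $|c_J|$ is thus at most
$$\Big(\sum_iw_i^2\Big)^{1/2}\le\sqrt{P_G}.$$
By (A6), the second change alters the risk by at most $u_+-u_-$.

From (A5), $s\le\tau$ and $\tau\ge1/N$, we get $\sqrt{u_+}\le(L+2)\sqrt\tau$. It follows that
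$$u_+-y\le2(L+2)^2\sqrt{\tau/N},\qquad u_+-u_-\le(L+2)2^{2-L}\sqrt{\tau/N}.$$
By (A8) and $L\ge G$, the expected absolute change due to group $G$ is at most $2^{-G/3}\sqrt{\tau/N}$. Summing over the groups gives
$$\mathbb E|R(\hat f)-R_0(\hat f)|\le\delta\sqrt{\tau/N}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$R(\hat f)\ge\tau-\sqrt{\tau/N}\ge(\sqrt\tau-1/\sqrt N)^2.$$
Fix the hidden indices as in Step 4. □

**Proof.** (Corollary 2) Exclude the values of $\alpha$ for which $s_j-s_i=\alpha\,\mathtt{kl}(u_i\|u_j)$ for some $i<j$. In (1), it suffices to take $r=u_i$. The exponent of $\nu([0,u_i])$ is determined by the largest $s_{i'}$ with $i'\le i$, and replacing $i$ by this $i'$ only decreases the integral.

Hence, for large $d$, a target $t$ belongs to a feasible pair exactly when some $u_i\le t$ satisfies
$$s_j-\alpha\,\mathtt{kl}(u_i\|u_j)<s_i\qquad\text{for all }u_j>t.$$
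The smallest such $t$ is the right side of (3). For small $\eta$, the same value is obtained at $N=(1\pm\eta)n$. Apply Theorems 1 and 2, noting that the risks lie in a fixed finite set. □

**Proof.** (Theorem 3) Put $n'=An$ and $M=\lceil e^{n'}\rceil$. The space has three shells:

- $2M$ copies of one hypothesis of risk $1/4$;
- $M$ hypotheses of risk $1/4+\Delta$, with independent errors;
- $\lfloor Me^{n/20}\rfloor$ copies of one hypothesis of risk $1/2$.

Here copies are hypotheses that agree almost surely. Since $\mathtt{kl}(1/4\|1/2)>0.13$, the pair $r=t=1/4$ is feasible at $N=n/2$. Claim (i) follows from Theorem 1.

Now take $n'$ examples. By Theorem A1, for large $n$, each hypothesis of the second shell has $\hat R\le1/4-2\Delta$ with probability at least $e^{-49\Delta^2n'}$. By independence, with probability tending to one, at least $\frac M2e^{-49\Delta^2n'}$ of them do so. With probability tending to one, we also have $\hat R\ge1/4-\Delta$ on the first shell and $\hat R\le1/2+\Delta$ on the third. On these events, no empirical minimizer lies in the first shell.

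If $\gamma\le n/10$, the ratio of the Gibbs mass of the third shell to that of the first is at least
$$\tfrac14e^{n/20-\gamma/3}\ge\tfrac14e^{n/60}.$$
If $\gamma\ge n/10=50\Delta n'$, the corresponding ratio for the second shell is at least
$$\tfrac14e^{\gamma\Delta-49\Delta^2n'}\ge\tfrac14e^{\Delta^2n'}.$$
This proves (ii). □

**Proof.** (Lemma 3) For a distribution $Q$ on $\mathcal H'$, put $q=\sum_hQ(h)\ell_h$. The majority of three independent draws from $Q$ has expected risk $\mathbb E[3q^2-2q^3]\ge r_-$. The identity
$$\tfrac32q-q(1-q)-(3q^2-2q^3)=\tfrac12q(1-2q)^2$$
then gives $\mathbb E[q(1-q)]\le\frac32r_+-r_-$.

Choose $Q$ to maximize $\mathbb E[q(1-q)]$. Differentiating in the direction of $h$ gives $\mathbb E[(\ell_h-q)(1-2q)]\le0$. Therefore
$$\mathbb E(\ell_h-q)^2=\mathbb E[\ell_h(1-2q)+q^2]\le\mathbb E[q(1-q)].\qquad\square$$

**Proof.** (Theorem 4) Write $r=r^*$. There are at most $m^3$ votes of three, and they include the members of $\mathcal H$. Since $nr\ge C\ln(2m)$, Theorem A1 and the UB show that, with probability at least $1-\delta/2$, every vote satisfies
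$$\left|\sqrt{\hat R_0(f)}-\sqrt{R(f)}\right|\le\epsilon\sqrt r/8.$$
Condition on a first subsample with this property. Then $|\sqrt{\hat r}-\sqrt r|\le\epsilon\sqrt r/8$. A vote returned in step 2 has risk at most $r$. Since the learning curve is never below $r$, the claim follows in that case.

If no vote is returned, every vote has risk at least $(1-2\epsilon)r$. Apply Lemma 3 to $\mathcal H'=\{h:R(h)\le(1+6\epsilon)r\}$. This gives a function $q$, depending only on $\mu$, with
$$\mathbb E(\ell_h-q)^2\le(\tfrac12+11\epsilon)r\qquad\text{for }h\in\mathcal H'.$$
Since $r\le1/2$, the ratio $(1-\hat r)/(1-r)$ lies in $[1-\epsilon,1+\epsilon]$. Hence
$$2(1-r)(1-\eta)n\le N\le2n,\qquad(1+3\epsilon)N\le2(1-r)(1-50\epsilon)n.\tag{A9}$$
The training sample of Algorithm 1 has size $n_1\ge(1-6\epsilon)n$.

We verify the assumptions of Lemma 2, with $\delta/2$ in place of $\delta$ and with $T=(1+\epsilon)^2r$. Let $\hat q$ be the training mean of $q$. Let $\Omega$ be the event that
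$$\hat q\ge\mathbb Eq-\frac b2\sqrt{r/N}\qquad\text{and}\qquad\sqrt{\hat R(h)}\ge\sqrt{R(h)}-\epsilon\sqrt r\ \text{ for all }h.$$
Since $\operatorname{Var}q\le2r$, Chebyshev's inequality bounds the failure probability of the first condition by $32/b^2$. That of the second is at most $me^{-n_1\epsilon^2r}$. The probability in (b) is at most $e^{-b^2/16}$. All three are small enough for large $b$ and $C$.

For (a), let $u=R(h)$ and $y\le\min[T,u]$. If $\Omega\cap\{S(h)\le y\}$ is nonempty, then
$$(1-2\epsilon)r\le y\le u\le(1+6\epsilon)r,$$
so $h\in\mathcal H'$. On $\Omega$ we have $\hat R(h)\ge r/4$, and thus
$$S(h)\ge\hat R(h)+\frac b2\sqrt{r/N}\ge\hat R(h)-\hat q+\mathbb Eq .$$
Theorem A2, applied to $\ell_h-q$, gives
$$\mathbb P(\Omega\cap\{S(h)\le y\})\le\exp\left(-\frac{n_1(u-y)^2}{(1+33\epsilon)r}\right).$$
On the other hand, Taylor's formula gives
$$\mathtt{kl}(y\|u)\le\frac{(u-y)^2}{2\min_{p\in[y,u]}p(1-p)}\le\frac{(u-y)^2}{2(1-8\epsilon)r(1-r)}.$$
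The probability is therefore at most $e^{-2(1-r)(1-47\epsilon)n\,\mathtt{kl}(y\|u)}$, and (A9) yields (a).

Finally, (2) and $nr\ge C\ln(2m)$ give $\sqrt{\rho_N}+C_0/\sqrt N\le\sqrt T$. Lemma 2 and the lower bound on $N$ in (A9) complete the proof. □

## Appendix C. Technicalities

**Proposition A1.**

*(i) For $0<t\le u<1$, the function $y\mapsto\mathtt{kl}(y\|u)-\mathtt{kl}(y\|t)$ is nonincreasing. In particular, $\mathtt{kl}(y\|u)\ge\mathtt{kl}(y\|t)+\mathtt{kl}(t\|u)$ for $y\le t$.*

*(ii) Let $\epsilon\in(0,1]$ and $0\le y\le x<t\le t'\le3/4$, with*
$$(\sqrt x-\sqrt y)+(\sqrt{t'}-\sqrt t)\le\frac\epsilon{24}(\sqrt t-\sqrt x).$$
*Then $\mathtt{kl}(y\|t')\le(1+\epsilon)\mathtt{kl}(x\|t)$. Moreover, $\mathtt{kl}(y\|u)\le(1+\epsilon)\mathtt{kl}(x\|u)$ for all $u\in[t,1]$.*

*(iii) For $0\le s<u\le v<1$, we have $\mathtt{kl}(u\|v)\le4\big(\sqrt{\mathtt{kl}(s\|v)}-\sqrt{\mathtt{kl}(s\|u)}\big)^2$.*

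*(iv) For $0\le y\le u\le1/2$ with $u>0$, we have $2u\,\mathtt{kl}\big(\frac y{2u}\big\|\frac12\big)\le2(1-y)\,\mathtt{kl}(y\|u)$.*

*(v) If $\xi=dP/dQ\le2$ and $\theta>0$, then $\ln\mathbb E_P\,\xi^\theta\le\theta(1+\theta)2^\theta\,\mathrm{KL}(P\|Q)$.*

**Proof.** (i) The function is affine, with slope $\ln\frac{t(1-u)}{u(1-t)}\le0$. Compare its values at $y$ and $t$.

(ii) Let $\phi(\alpha,\beta)=\mathtt{kl}(\alpha^2\|\beta^2)$ for $0<\alpha<\beta\le\sqrt{3/4}$. Then
$$\partial_\beta\phi=\frac{2(\beta^2-\alpha^2)}{\beta(1-\beta^2)},\qquad-\partial_\alpha\phi=4\alpha\ln\frac\beta\alpha+2\alpha\ln\frac{1-\alpha^2}{1-\beta^2}.$$
Using $\ln w\le w-1$, both quantities lie between $0$ and $4(\beta-\alpha)/(1-\beta^2)\le16\sqrt\phi$. Thus $\sqrt\phi$ is $8$-Lipschitz in each argument, up to $\alpha=0$ by continuity. It follows that
$$\sqrt{\mathtt{kl}(y\|t')}\le(1+\epsilon/3)\sqrt{\mathtt{kl}(x\|t)},$$
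which gives the first claim.

The function $u\mapsto(1+\epsilon)\mathtt{kl}(x\|u)-\mathtt{kl}(y\|u)$ is therefore nonnegative at $u=t$. Its derivative is $[\epsilon(u-x)-(x-y)]/[u(1-u)]$. This is nonnegative for $u\ge t$, because the assumption implies $x-y\le\epsilon(t-x)$.

(iii) Put $A_1=\mathtt{kl}(s\|u)$ and $A_2=\mathtt{kl}(s\|v)$. Since $(w-u)/(w-s)$ increases in $w$,
$$\mathtt{kl}(u\|v)=\int_u^v\frac{w-u}{w(1-w)}\,dw\le\frac{v-u}{v-s}(A_2-A_1).$$
Convexity of $\mathtt{kl}(s\|\cdot)$ gives $(v-u)/(v-s)\le1-A_1/A_2$. Finally, $(A_2-A_1)^2/A_2\le4(\sqrt{A_2}-\sqrt{A_1})^2$.

(iv) The functions $w\mapsto2u\,\mathtt{kl}(\frac w{2u}\|\frac12)$ and $w\mapsto\mathtt{kl}(w\|u)$ vanish at $w=u$, together with their first derivatives. On $(y,u]$, the ratio of their second derivatives is $2u(1-w)/(2u-w)\le2(1-y)$.

(v) Comparing second derivatives on $(0,2]$ gives
$$\xi^{1+\theta}-1-(1+\theta)(\xi-1)\le\theta(1+\theta)2^\theta(\xi\ln\xi-\xi+1).$$
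Integrate against $Q$ and use $\ln(1+w)\le w$. □
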